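# Efficient Data Shapley for Weighted Nearest Neighbors via Balanced Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wang, Mittal and Jia on Data Shapley for weighted $K$ nearest neighbor classifiers (WKNN-Shapley): with two classes, hard labels and $W$ weight levels, all $N$ exact values can be computed in $O(WK^2N^2)$ time. Earlier proofs track which neighbor a new point displaces. We use Myerson's balanced contributions identity to reduce the problem to valuing the *farthest* point of a dataset, which displaces nobody. Its value follows directly from the definition and one subset-counting recurrence. One further observation recovers the $O(WK^2N)$ bound of Lyu and Peng.

## 1 Introduction

Data valuation asks how much each training point contributes to a trained model. Exact answers are known for only a few learning algorithms, so it is useful to understand what makes those cases tractable.

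**Data Shapley and KNN-Shapley.** Ghorbani and Zou (2019) and Jia et al. (2019b) proposed scoring training points by their Shapley value (Shapley, 1953), an average over exponentially many subsets. For $K$ nearest neighbors (KNN), Jia et al. (2019a) computed all values in $O(N\log N)$ time without weights and in $O(N^K)$ time with weights.

**Weighted KNN-Shapley.** Wang, Mittal and Jia (2024, Theorem 9) reached $O(WK^2N^2)$ for hard-label binary classifiers with discretized weights. Lyu and Peng (2026, Corollary 2) streamlined the derivation and improved the bound to $O(WK^2N)$ after sorting. Related algorithms treat a variant of the game (Zhang et al., 2025) and the Banzhaf value (Zhang et al., 2026).

**Question: must displaced neighbors be tracked?** Both proofs of the WKNN-Shapley theorem are built around the event that one point pushes another out of the $K$ nearest neighbors. We show that this analysis can be omitted.

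**A short proof of the quadratic bound (Section 4.1).** We write every Shapley value as a signed sum of values of farthest points. Each of these is read from a table of ordinary weighted votes.

**Linear time from the same formula (Section 4.2).** When a new farthest point arrives, all earlier points with the same signed weight change value by the same amount. One running total per signed weight therefore suffices.

The two running times are known, and our contribution is the argument. Appendix B contains all proofs and assumes no outside result.

## 2 Preliminaries

**Setup & Goal.** Fix a validation point $(x^{(\mathrm{val})},y^{(\mathrm{val})})$ and training points $(x_i,y_i)$, $1\le i\le N$, with binary labels. Number the points from nearest to farthest from $x^{(\mathrm{val})}$, breaking ties once and for all, and identify each point with its index. Write $[m]=\{1,\dots,m\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The goal is to value all $N$ points. As in the earlier proofs, time counts arithmetic operations.

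### 2.1 Data Shapley

A *utility function* $v$ assigns a real number to each subset of $[N]$. We keep $v$ fixed and let the dataset vary.

**Definition 1 (Shapley value).** For $i\in A\subseteq[N]$, the value of $i$ in the dataset $A$ is
$$
\phi_i(A)=\frac1{|A|}\sum_{k=0}^{|A|-1}\binom{|A|-1}{k}^{-1}\sum_{S\subseteq A-i,\ |S|=k}\bigl[v(S+i)-v(S)\bigr]. \tag{1}
$$

Equivalently, $\phi_i(A)$ is the expected *marginal contribution* $v(P+i)-v(P)$, where $P$ is the set of points preceding $i$ in a uniformly random ordering of $A$. Indeed, $|P|$ is uniform on $\{0,\dots,|A|-1\}$, and $P$ is uniform given its size. The scores we want are $\phi_1([N]),\dots,\phi_N([N])$.

### 2.2 Weighted KNN-Shapley

Wang et al. round the weights to $W$ equally spaced levels of $[0,1]$. Rescaling changes no prediction, so we take integer weights $w_j\in\{0,\dots,W\}$. The *signed weight* $\tilde w_j$ is $w_j$ if $y_j=y^{(\mathrm{val})}$ and $-w_j$ otherwise. Put $\tilde w(S)=\sum_{j\in S}\tilde w_j$.

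Let $\mathrm{NB}(S)$ consist of the $\min(K,|S|)$ smallest indices in $S$. The hard-label utility of Wang et al. is
$$
v(S)=\mathbf 1\bigl[\tilde w(\mathrm{NB}(S))\ge0\bigr]. \tag{2}
$$
Thus ties count as correct and $v(\emptyset)=1$. We allow any $K\ge1$, and the weights need not decrease with distance.

### 2.3 Baseline Proofs

This subsection is for comparison only. Both earlier proofs fix a point $i$ and distinguish three cases: $i$ stays outside the $K$ nearest neighbors, fills a vacancy, or displaces a point $m$. They group the subsets of the third kind by $m$ and add up their Shapley coefficients using
$$
\sum_{\ell=K}^{N-1}\binom{N-m}{\ell-K}\binom{N-1}{\ell}^{-1}=\frac Nm\binom{m-1}{K}^{-1}. \tag{3}
$$

Wang et al. also split on the label of $i$ and use three families of counts. Lyu and Peng avoid the label split and obtain one sum for vacancies and another for displacements (their Proposition 1). For linear time, they form weighted sums of counting tables in two passes and remove $i$ from the summed tables. They repeat this with a second family of tables for the displaced point.

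## 3 Making Every Valued Point the Farthest

**Challenge #1: displacement.** The marginal contribution of a general point depends on which neighbor it replaces, and subsets of every size matter. **Solution #1: value only farthest points.** The farthest point matters only to subsets with fewer than $K$ members, where everybody votes. We therefore grow the dataset outward from the query. Each arrival changes the earlier values, but its effect on an earlier point equals that point's effect on it.

**Challenge #2: quadratically many pairs.** Each arrival requires a correction for every earlier point. **Solution #2: share the corrections.** When everybody votes, distance ranks are irrelevant. So the correction depends on the earlier point only through its signed weight.

## 4 Data Shapley for Weighted KNN

### 4.1 Exact Calculation

#### 4.1.1 Farthest Points Determine All Values

The symmetry behind Solution #1 is classical and holds for every utility function.

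**Lemma 2 (Balanced contributions; Myerson, 1980).** For distinct $i,j\in A$,
$$
\phi_i(A)-\phi_i(A-j)=\phi_j(A)-\phi_j(A-i).
$$

We apply it along the chain $[i]\subset[i+1]\subset\dots\subset[N]$.

**Theorem 3.** For every $i\in[N]$,
$$
\phi_i([N])=\phi_i([i])+\sum_{m=i+1}^{N}\Bigl[\phi_m([m])-\phi_m([m]-i)\Bigr]. \tag{4}
$$

In every term on the right, the point being valued is the farthest one in its dataset.

#### 4.1.2 Valuing a Farthest Point Is a Counting Problem

**Definition 4.** For $B\subseteq[N]$ and integers $k,s$, let
$$
C_B(k,s)=\#\{S\subseteq B:\ |S|=k,\ s+\tilde w(S)\ge0\}.
$$
The *table of $B$* consists of the $O(WK^2)$ entries with $0\le k<K$ and $|s|\le(K-k)W$.

In words, $C_B(k,s)$ counts the $k$-subsets whose vote is correct when the true class has a head start of $s$. It is zero for $k<0$.

**Theorem 5.** Let $v$ be the utility (2). For $m\in[N]$, $B\subseteq[m-1]$ and $n=|B|$,
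$$
\phi_m(B+m)=\frac1{n+1}\sum_{k=0}^{\min(K-1,n)}\binom nk^{-1}\bigl[C_B(k,\tilde w_m)-C_B(k,0)\bigr]. \tag{5}
$$

A subset of $B+j$ either omits $j$ or contains it. So for $j\notin B$,
$$
C_{B+j}(k,s)=C_B(k,s)+C_B(k-1,s+\tilde w_j). \tag{6}
$$

The algorithm builds tables by (6), reads values by (5), and adds them by (4). This gives the full guarantee of Wang et al. (2024, Theorem 9), by a different algorithm.

**Theorem 6 (Main theorem).** For the utility (2), the exact Shapley values of all $N$ training points can be computed in total time $O(WK^2N^2)$.

### 4.2 Linear-Time Calculation

Solving (6) backwards gives, for $i\in B$,
$$
C_{B-i}(k,s)=\sum_{r=0}^{k}(-1)^r\,C_B(k-r,\,s+r\tilde w_i). \tag{7}
$$
The right side involves $i$ only through $\tilde w_i$. Hence, for each $m$, the bracket in (4) takes at most $2W+1$ values, all available from the table of $[m-1]$. This recovers the bound of Lyu and Peng.

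**Theorem 7.** After sorting, Algorithm 1 (Appendix A) computes all $N$ exact values in $O(WK^2N)$ time, storing $O(WK^2+N)$ numbers.

**Remark (What is borrowed and what is new).** Lemma 2 is Myerson's, and (4) can also be read off the potential of Hart and Mas-Colell (1989). The fact that the farthest point involves only subsets of size below $K$ is the base case of the recursion of Jia et al. (2019a). Counting coalitions by size and weight goes back to Mann and Shapley (1962) and appears in both baseline proofs. Reversing the counting recurrence is a standard device for voting indices, which Lyu and Peng applied to this problem.

To our knowledge, the new step is to use balanced contributions along the distance order, so that this base case becomes the only case. It removes the displacement analysis, the grouping by displaced neighbor and identity (3). For linear time, scalar running totals replace the two families of summed tables.

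## 5 Numerical Example

Let $K=2$ and $(\tilde w_1,\dots,\tilde w_4)=(3,-2,-2,2)$. The utility vanishes exactly on $\{2\}$, $\{3\}$, $\{2,3\}$ and $\{2,3,4\}$. The terms of (4) are as follows.

| $i$ | $\phi_i([i])$ | $m=2$ | $m=3$ | $m=4$ | $\phi_i([4])$ |
|---|---|---|---|---|---|
| 1 | $0$ | $1/2$ | $1/6$ | $-1/6$ | $1/2$ |
| 2 | $-1/2$ | | $1/6$ | $0$ | $-1/3$ |
| 3 | $-1/3$ | | | $0$ | $-1/3$ |
| 4 | $1/6$ | | | | $1/6$ |

The totals agree with (1). For example, (1) gives $\phi_1([4])=\frac14\left(0+\frac23+\frac13+1\right)=\frac12$.

## 6 Conclusion

Exact WKNN-Shapley follows from one symmetry of the Shapley value and one counting recurrence. Since Theorem 3 holds for any utility, the same reduction applies whenever the points can be ordered so that the last point of each dataset is easy to value.

## Appendix A: Pseudo-code

**Algorithm 1 (WKNN-Shapley in one sweep).**

1. Let $C$ be the table of $\emptyset$. For $-W\le a\le W$, set $T[a]=0$ and leave $a$ unmarked.
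2. For $m=1,\dots,N$ (here $C$ is the table of $[m-1]$):
   - Compute $f=\phi_m([m])$ by (5).
   - For each marked $a$, compute $g=\phi_m([m]-i)$ by (5) and (7) with $\tilde w_i=a$, and add $f-g$ to $T[a]$.
   - Store $u_m=f-T[\tilde w_m]$.
   - Mark $\tilde w_m$ and insert $m$ into $C$ by (6).
3. Return $u_i+T[\tilde w_i]$ for each $i\in[N]$.

## Appendix B: Missing Proofs

**Proof of Lemma 2.** Order $A$ uniformly at random. Deleting $j$ leaves a uniformly random ordering of $A-j$. Let $S$ be the set of points other than $i,j$ that precede the later of these two. If $i$ precedes $j$, the deletion leaves the marginal contribution of $i$ unchanged. Otherwise it lowers that contribution by
$$
\Delta(S)=v(S+i+j)-v(S+j)-v(S+i)+v(S).
$$
Swapping the positions of $i$ and $j$ preserves $S$ and exchanges these two events. Hence $\phi_i(A)-\phi_i(A-j)=\frac12\,\mathbb E[\Delta(S)]$, which is symmetric in $i$ and $j$. ∎

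**Proof of Theorem 3.** For $m>i$, Lemma 2 with $A=[m]$ and $j=m$ gives
$$
\phi_i([m])-\phi_i([m-1])=\phi_m([m])-\phi_m([m]-i).
$$
Sum over $m=i+1,\dots,N$. ∎

**Proof of Theorem 5.** Let $S\subseteq B$. If $|S|\ge K$, then $\mathrm{NB}(S+m)=\mathrm{NB}(S)$, so $m$ contributes nothing. If $|S|<K$, every point of $S+m$ votes, so
$$
v(S+m)-v(S)=\mathbf 1[\tilde w_m+\tilde w(S)\ge0]-\mathbf 1[\tilde w(S)\ge0].
$$
Substitute this into (1). ∎

**Proof of Theorem 6.** Start from $C_\emptyset(k,s)=\mathbf 1[k=0,\ s\ge0]$. If $|s|\le(K-k)W$, then $|s+\tilde w_j|\le(K-k+1)W$. So (6) uses only stored entries and $C_B(-1,\cdot)=0$, and inserting a point into a table costs $O(WK^2)$. Formula (5) also uses only stored entries. It costs $O(K)$, since each binomial coefficient follows from the previous one.

Fix $i$. Inserting the points in order produces the tables of $[m-1]$ and $[m-1]-i$ for all $m$, with at most $2N$ insertions. By (5), these tables give every term of (4). Thus one value costs $O(WK^2N)$, and all values cost $O(WK^2N^2)$. This bound also covers sorting. ∎

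**Proof of Theorem 7.** To verify (7), put $t_r=C_{B-i}(k-r,s+r\tilde w_i)$, so that $t_{k+1}=0$. By (6), the right side of (7) equals $\sum_{r=0}^k(-1)^r(t_r+t_{r+1})=t_0$. If $(k,s)$ is in the range of the table, so is every entry used, because $|s+r\tilde w_i|\le(K-k+r)W$.

Now fix $i$. At the end of round $i$, the weight $\tilde w_i$ is marked and $u_i+T[\tilde w_i]=\phi_i([i])$. By (5) and (7), each later round $m$ adds $\phi_m([m])-\phi_m([m]-i)$ to $T[\tilde w_i]$. By (4), the returned number is $\phi_i([N])$.

Each round makes one insertion, at cost $O(WK^2)$, and $O(W)$ evaluations, at cost $O(K^2)$ each. Between rounds, only the table, the $2W+1$ totals and marks, and the numbers $u_i$ are kept. ∎
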